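# On the Maximal Number of Local Significant Differences for Two-Sample Test with Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration of local significant differences lists disjoint regions on which two distributions differ. This work determines how long the list can be under familywise error control when the differences are weak. Regions are unions of $N$ given cells, and each is reported with the sign of its difference in probability. We assume that the cells have equal pooled probability, growing expected counts and bounded standardized differences, and we consider procedures that treat the cells symmetrically. The answer depends on an explicit capacity $I$, defined through local false discovery rates. If $I\ll\sqrt N$, no procedure of level $\alpha$ reports anything with probability above $\alpha+o(1)$. If $I\gg\sqrt N$, the largest attainable number of regions is $(1+o(1))I/\log I$. One randomized procedure attains this number without tuning, and it controls the familywise error rate in finite samples for all distributions. In contrast, for $\sqrt N\ll I\ll N/\log N$, a procedure that learns a partition and tests its members conditionally on the training stage finds only $O(I^2/N)$ regions.

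## 1 Introduction

A two-sample test decides whether two samples come from one distribution. There are flexible kernel tests for this task [1], and its minimax limits are known for smooth and for discrete distributions [2, 3].

A rejection does not say where the distributions differ. Methods for this second question have been built from binning, density estimation and multi-resolution trees [4–6]. Zhou, Ni, Yao and Gao [7] learn an embedding from Mahalanobis kernels, partition it by median splits, and test the leaves on held-out data. They bound the familywise error rate (FWER) of this exploration, but do not study how many regions it finds, or how many could be found. The same goal, many small disjoint discoveries under error control, appears in hierarchical testing [8]. Spector and Janson [9] formalize it and optimize it for a given Bayesian posterior.

Existing optimality results cover two ends of the problem. Rohde [10] and Kim, Lee and Lei [11] treat differences that are strong enough to be detected from a single neighborhood. Gerber, Han and Polyanskiy [12] show that one large separating set can be learned and validated at, or near, the sample size of the global test. This leaves open the range in which the global test succeeds although the difference in each cell is no larger than its noise.

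We give a sharp answer in this range, for regions that are unions of $N$ given cells and need not be connected. Our contributions are the following.

- We propose *random regrouping*, which bounds a Laplace transform on a few large strata of cells and then cuts the strata at random. It controls the FWER, including sign errors, for all distributions and all sample sizes.

- For balanced cells with growing counts and bounded standardized differences, we determine the maximal number of discoveries for each pair of distributions, up to relabelling of the cells. It is zero when the capacity satisfies $I\ll\sqrt N$, and $(1+o(1))I/\log I$ when $I\gg\sqrt N$. Random regrouping attains it. Thus more than $\sqrt N/\log N$ regions can be certified as soon as the two distributions can be told apart.

- In the same setting, with $\sqrt N\ll I\ll N/\log N$, we show that conditionally testing a learned partition yields only $O(I^2/N)$ regions. This is the design used in [7], and the loss can be a power of $N$.

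- We give a finite-sample lower bound on the number of discoveries that allows unequal cells and unbounded differences. It needs cell probabilities $O(1/N)$, a sample size that is a large multiple of $N$, and enough total signal. It also applies inside any prescribed block of cells.

Section 2 describes the procedure, Section 3 gives the sharp count, and Section 4 compares it with train-then-test methods. Section 5 concludes. The proofs are in Appendix A.

## 2 Our Random Regrouping for Local Significant Differences

Let the instance space be divided into $N\ge2$ cells that do not depend on the samples. For example, they may be the leaves of a tree grown on separate data. We identify an observation with its cell. The two distributions are then probability vectors $p,q$ on $[N]=\{1,\dots,N\}$, and we observe independent i.i.d. samples $X$ and $Y$ of size $n$ from them.

For a vector $x$ and $R\subseteq[N]$, write $x(R)=\sum_{j\in R}x_j$. Let $\phi$ be the standard normal density, and let $\Phi(D)=\int_D\phi$. Logarithms are natural. We put

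$$\rho=\sqrt{N/(2n)},\qquad \theta_j=\sqrt{nN/2}\,(p_j-q_j),\qquad v=\frac1N\sum_{j=1}^N\theta_j^2 .$$

We call $\theta_j$ the *standardized difference* of cell $j$. Note that $\sum_j\theta_j=0$.

An *exploration* is a possibly randomized procedure that returns disjoint nonempty regions $R_1,\dots,R_K\subseteq[N]$ with signs $\sigma_1,\dots,\sigma_K\in\{-1,+1\}$. The $k$-th discovery is *false* if $\sigma_k(p(R_k)-q(R_k))\le0$. The exploration is *valid* at level $\alpha\in(0,1)$ if, for every $(p,q)$, the probability of at least one false discovery is at most $\alpha$. This probability covers both the samples and the randomization.

**Stratifying the cells**

Our procedure runs on a set $A\subseteq[N]$, with $A=[N]$ by default. It has rounds indexed by an integer $T\ge3$. In round $T$, we take two disjoint blocks from each sample, with independent Poisson sizes of means $(1-2/T)n$ and $n/T$. The round is abandoned if a sample is too short. Let $a_j,b_j$ be the counts of cell $j$ in the first blocks of $X,Y$, and let $a'_j,b'_j$ be its counts in the second blocks.

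Let $F_j$ be the distribution function of $\mathrm{Bin}(a_j+b_j,1/2)$. We draw a point uniformly from $[F_j(a_j-1),F_j(a_j)]$ and let the *score* $z_j$ be its standard normal quantile. We cut the real line at the points $h/T$, $|h|\le T^2$, into $2T^2+2$ intervals $D_h$. The *strata* are $S_h=\{j\in A:z_j\in D_h\}$.

**Bounding a Laplace transform on held-out data**

Call an integer $i$ *admissible* if $1\le|i|\le2T^2$ and $|i|\rho\le1/(3T)$. For such $i$, put $u=i\rho$ and

$$W_j=(1-u)^{a'_j}(1+u)^{b'_j},\qquad U_j=\Big[\big(1+T(2u-u^2)\big)^{a'_j}\big(1-T(2u+u^2)\big)^{b'_j}\Big]^{-1/T}.$$

With $\delta=\alpha/(18T^6)$, define for nonempty $S\subseteq[N]$

$$\bar w_i(S)=\frac1{|S|}\Bigg(\sum_{j\in S}W_j+\sqrt{2\delta^{-1/T}\log(1/\delta)\sum_{j\in S}U_j}\Bigg).\tag{1}$$

Here $W_j$ is a generating-function estimator in the tradition of Good and Toulmin [13], and $U_j$ bounds its second moment. No condition on the cell probabilities is needed.

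**Lemma 1.** *Let the counts $a'_j\sim\mathrm{Poi}(np_j/T)$ and $b'_j\sim\mathrm{Poi}(nq_j/T)$ be independent. For fixed nonempty $S$ and admissible $i$, with probability at least $1-2\delta$,*

$$\frac1{|S|}\sum_{j\in S}e^{-i\theta_j/T}\le\bar w_i(S).$$

**Cutting the strata at random**

When this bound holds, a random subset of $S$ with $r$ cells fails to have the sign of $i$ with probability at most $\bar w_i(S)^r$. This determines how small the regions can be.

---

**Algorithm 1** Random regrouping

**Input**: samples $X,Y$, a set of cells $A$, level $\alpha$

1. For each round $T=3,\dots,\lceil\log N\rceil$ that is not abandoned:
   - Put $\gamma_h=\max\{0,\max_i(-\log\bar w_i(S_h))\}$, where $i$ is admissible. Put $\gamma_h=0$ if $S_h$ is empty or no $i$ is admissible.
   - Put $\Lambda=\log\big(e+(2/\alpha)\min\{|A|,\sum_h|S_h|\gamma_h\}\big)$.
   - If $\gamma_h>0$, put $r_h=\lceil\Lambda/\gamma_h\rceil$ and let $\sigma_h$ be the sign of a maximizing $i$.
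   - Put $K_T=\sum_{h:\gamma_h>0}\lfloor|S_h|/r_h\rfloor$.
2. Keep a round with the largest $K_T$. If there is no round, report nothing.
3. Shuffle each of its strata with $\gamma_h>0$, and cut it into $\lfloor|S_h|/r_h\rfloor$ regions of $r_h$ cells. Report them with the sign $\sigma_h$.

---

The algorithm uses $O(n\log N+N\log^3N)$ arithmetic operations and function evaluations.

**Theorem 2.** *Algorithm 1 is valid at level $\alpha$ for all $n$, $N$ and $A$.*

Guarantees for a randomly drawn hypothesis are familiar from single-draw PAC-Bayesian bounds [14, 15]. Randomization has also been used to improve multiple tests of fixed hypotheses [16]. Here it chooses the hypotheses themselves, and no reported region receives a test of its own.

Our first power guarantee is stated in terms of $\mathcal E_A=\sum_{j\in A}\min\{\theta_j^2,1\}$.

**Theorem 3.** *For $B\ge2$ and $\eta,\beta\in(0,1)$, there are $c,C>0$, depending only on $B,\eta,\beta$, with the following property. Suppose that $n\ge CN$, that $p_j+q_j\le B/N$ for $j\in A$, and that $\mathcal E_A\ge C\alpha^{-\eta}\sqrt{|A|}$. Then, with probability at least $1-\beta$, Algorithm 1 reports*

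$$K\ge\frac{c\,\mathcal E_A}{\log(2|A|/\alpha)}$$

*regions, all contained in $A$.*

This allows the regions to be confined to parts of the instance space. Running the algorithm on each of $s$ disjoint tree nodes at level $\alpha/s$ is valid at level $\alpha$. The signal condition for a node $A$ then becomes $\mathcal E_A\ge C(s/\alpha)^\eta\sqrt{|A|}$.

## 3 The Maximal Number of Local Significant Differences

**The capacity of a pair of distributions**

Define

$$f(z)=\frac1N\sum_{j=1}^N\phi(z-\theta_j),\qquad \pi_0=\inf_z\frac{f(z)}{\phi(z)},\qquad I=N\int f(z)\log\frac{f(z)}{\pi_0\phi(z)}\,dz .\tag{2}$$

The ratio $\pi_0\phi/f$ is the local false discovery rate, computed with the largest null proportion compatible with $f$ [17, 18]. The *capacity* $I$ is therefore the expected sum of the negative log local false discovery rates of Gaussian scores with means $\theta_j$.

**Lemma 4.** *Let $0<b=\max_j|\theta_j|\le B$, where $B\ge1$. The infimum in Eqn. (2) is attained at some $t_*$ with $|t_*|\le3B$, and*

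$$e^{-b^2/2}\,Nv/2\le I\le\big(1+ve^{b^2}\big)Nv/2 .$$

**Matching bounds**

We consider sequences of problems with $\alpha$ fixed and

$$N\to\infty,\qquad n/N\to\infty,\qquad \max_j|\theta_j|\le B\ \text{ for a fixed }B\ge1.\tag{W}$$

The cells are *balanced* if $p_j+q_j=2/N$ for all $j$. They are *asymptotically balanced* if $\max_j|N(p_j+q_j)/2-1|\to0$. Balance is the aim of median splitting. Under (W), Lemma 4 gives $I\asymp Nv$.

**Theorem 5.** *Assume (W), asymptotically balanced cells and $I/\sqrt N\to\infty$. For every $\varepsilon>0$, Algorithm 1 satisfies*

$$\Pr\big[K\ge(1-\varepsilon)I/\log I\big]\to1 .$$

For the converse, let $\Pr_{\rm perm}$ denote probability when the cells of $(p,q)$ are relabelled by a uniformly random permutation before sampling. If an exploration treats the cells symmetrically, as Algorithm 1 does, this leaves the law of $K$ unchanged.

**Theorem 6.** *Assume (W) and balanced cells. Consider any valid explorations, even ones designed with knowledge of $(p,q)$ up to relabelling.*

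*(i) If $I/\sqrt N\to0$, then $\Pr_{\rm perm}[K\ge1]\le\alpha+o(1)$.*

*(ii) If $I/\sqrt N\to\infty$, then $\Pr_{\rm perm}[K\ge(1+\varepsilon)I/\log I]\le\alpha+o(1)$ for every $\varepsilon>0$.*

The term $\alpha$ is unavoidable, since it is valid to report all cells with probability $\alpha$ regardless of the data. The two theorems identify $I/\log I$ as the maximal number of discoveries for every profile $\theta$ that satisfies their assumptions. At least half of the reported regions have at most $2N/K$ cells, which is $O(v^{-1}\log N)$ in Theorem 5.

The count is simplest when also $\max_j|\theta_j|\to0$. Let $\Delta=\sum_j(p_j-q_j)^2/(p_j+q_j)$ be the triangular discrimination. Then $I\sim n\Delta/2$ by Lemma 4, and the maximal number is

$$(1+o(1))\,\frac{n\Delta}{2\log(n\Delta)} .$$

For comparison, any $k$ disjoint regions satisfy $\sum_R\theta(R)^2/|R|\le n\Delta$ by the Cauchy–Schwarz inequality. Their standardized differences can all reach the Bonferroni scale $\sqrt{2\log k}$ only if $2k\log k\le n\Delta$. To first order, Algorithm 1 thus certifies as many regions as a partition designed with full knowledge of $p$ and $q$ could bring to that scale.

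## 4 Comparisons with Train-then-Test Exploration

A *train-then-test exploration* splits each sample into a training part and a test part of prescribed sizes. It computes a partition of $[N]$ from the training parts, possibly at random, and then uses the test parts to select $K$ members of the partition. We require error control conditionally on the training stage. That is, for every outcome of that stage and every $(p,q)$, the probability of selecting a member on which $p_j=q_j$ for all $j$ is at most $\alpha$. No signs need to be reported, and the test stage is otherwise arbitrary.

This class abstracts the design of [7]. It does not literally contain that algorithm, whose calibration is asymptotic and whose leaves need not be unions of given cells.

**Theorem 7.** *Assume (W), balanced cells, $I/\sqrt N\to\infty$ and $I=o(N/\log N)$. There is a constant $C$, depending only on $B$, such that every train-then-test exploration satisfies*

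$$\Pr\nolimits_{\rm perm}\big[K\ge CI^2/N\big]\le\alpha+o(1).$$

As an example, let $\theta_j=\pm N^{-1/5}$ in equal numbers. Algorithm 1 reports at least $(5/6-o(1))N^{3/5}/\log N$ regions with high probability, and this is optimal. A train-then-test exploration is limited to $O(N^{1/5})$ regions.

The informal reason for the gap is as follows. When all differences are small, the cells of a typical stratum have a mean difference of order $v$ and a standard deviation of order $\sqrt v$. A random sum of them has a predictable sign once it has somewhat more than $1/v$ terms. Fresh data have noise of order one in each cell, so confirming this sign directly takes about $1/v^2$ terms.

## 5 Conclusion

For balanced cells with growing counts and bounded standardized differences, the maximal number of local significant differences is zero below the detection scale $I\asymp\sqrt N$ and $(1+o(1))I/\log I$ above it. A distribution-free procedure attains this number, while conditional testing of a learned partition can lose a power of $N$. Our results are theoretical, and we have not optimized the finite-sample constants. The exact count remains open in the window $I\asymp\sqrt N$, for bounded cell counts, and for regions that must be connected.

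# A Detailed Proofs for Our Theoretical Results

To analyze Algorithm 1, we extend both samples to infinite sequences. In each round, the counts $a_j,b_j,a'_j,b'_j$ are then independent Poisson variables. They agree with the actual counts unless the round is abandoned. For fixed $T$, this has probability tending to zero as $n\to\infty$.

Since $r_h\le(\Lambda+\gamma_h)/\gamma_h$, every round satisfies

$$K_T\ge\sum_h\frac{|S_h|\gamma_h}{\Lambda+\gamma_h}-(2T^2+2).\tag{3}$$

## A.1 Proof of Lemma 1

We use $E[x^a]=e^{\lambda(x-1)}$ for $a\sim\mathrm{Poi}(\lambda)$, and $\rho n(p_j-q_j)=\theta_j$. Admissibility gives $T(2|u|+u^2)<3/4$, so $W_j$ and $U_j$ are positive. Direct calculation gives

$$E[W_j]=e^{-i\theta_j/T},\qquad s_j:=E[W_j^2]=\exp\Big(-\frac{2i\theta_j}T+\frac{i^2N(p_j+q_j)}{2T}\Big),\qquad E[U_j^{-T}]=s_j^{-T}.\tag{4}$$

Let $s=\sum_{j\in S}s_j$. By convexity,

$$E\Big[\Big(\sum_{j\in S}U_j/s\Big)^{-T}\Big]\le\sum_{j\in S}\frac{s_j}s\,E\big[(U_j/s_j)^{-T}\big]=1 .$$

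Markov's inequality gives $s\le\delta^{-1/T}\sum_{j\in S}U_j$ with probability at least $1-\delta$.

Independent nonnegative variables satisfy $\Pr[\sum_{j\in S}(E W_j-W_j)\ge t]\le e^{-t^2/(2s)}$ [19]. Taking $t=\sqrt{2s\log(1/\delta)}$ and combining the two events proves the lemma. $\square$

For later use, note that $(1+x)^{-1/T}=1-x/T+O(x^2/T)$ for $|x|\le3/4$. This gives, with an absolute implied constant,

$$E[U_j]=\exp\big(-2i\theta_j/T+O(i^2N(p_j+q_j))\big).\tag{5}$$

## A.2 Proof of Theorem 2

Round $T$ has at most $(2T^2+2)4T^2\le9T^4$ pairs $(h,i)$. Its strata are independent of its second blocks. Hence the bounds of Lemma 1 hold for all rounds and all pairs, except with probability

$$\sum_{T\ge3}9T^4\cdot\frac{2\alpha}{18T^6}\le\frac\alpha2 .$$

Condition on everything before Step 3, and suppose that these bounds hold. A region $R$ cut from $S_h$ is a uniformly random subset of size $r_h$. Let $i$ be the maximizer that defines $\sigma_h$. If the discovery is false, then $\prod_{j\in R}e^{-i\theta_j/T}\ge1$. Markov's and Maclaurin's inequalities bound the probability of this event by

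$$E\prod_{j\in R}e^{-i\theta_j/T}\le\Big(\frac1{|S_h|}\sum_{j\in S_h}e^{-i\theta_j/T}\Big)^{r_h}\le e^{-\gamma_hr_h}\le e^{-\Lambda}.$$

Since $\Lambda\ge1$, we have $K_T\le\min\{|A|,\sum_h|S_h|\gamma_h\}$. Therefore $K_Te^{-\Lambda}\le\alpha/2$, and a union bound finishes the proof. $\square$

## A.3 Proof of Theorem 3

Take $T=\lceil\max\{6\sqrt B,1/\eta\}\rceil\ge9$. The assumptions imply $N\ge|A|\ge C^2$. For large $C$, round $T$ is therefore included, $i=\pm1$ are admissible, and the round is abandoned with probability at most $\beta/2$. Numbered constants below depend only on $B,\eta,\beta$.

We first bound the probability $g_j$ that $z_j$ has the wrong sign. By symmetry, let $\theta_j>0$, and put $Y_j=a_j-b_j$. The score has the sign of $Y_j$, with ties broken fairly. Hence $1-2g_j=E[\operatorname{sgn}Y_j]$. Put

$$x=\frac{E Y_j}{\sqrt{Bn/N}}=(1-2/T)\,\theta_j\sqrt{2/B}\ge\theta_j/\sqrt B .$$

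The weights $\Pr[Y_j=k]-\Pr[Y_j=-k]$ are nonnegative for $k\ge1$. Hölder's inequality for these weights gives $(EY_j)^3\le(E\operatorname{sgn}Y_j)^2\,EY_j^3$. Moreover,

$$EY_j^3=EY_j\big((EY_j)^2+3\operatorname{Var}Y_j+1\big)\le EY_j\big((EY_j)^2+4Bn/N\big).$$

Thus $1-2g_j\ge x/\sqrt{x^2+4}$, which is at least $x/3$ for $x\le2$.

For $x\ge2$, the Chernoff bound gives $g_j\le\exp(-(\sqrt{Ea_j}-\sqrt{Eb_j})^2)\le e^{-x^2/2}$. In both cases,

$$g_j\le\tfrac12e^{-x/3}\le\tfrac12y_j^2,\qquad y_j:=e^{-|\theta_j|/T}.$$

Now define $W_j,U_j$ with $i=\operatorname{sgn}z_j$, which is constant on each stratum. These pairs are independent across cells. By Eqn. (4),

$$EW_j=(1-g_j)y_j+g_j/y_j\le(3y_j-y_j^3)/2\le1-(1-y_j)^2\le1-c_1\min\{\theta_j^2,1\}.$$

We also have $E[e^{-2\operatorname{sgn}(z_j)\theta_j/T}]\le1+g_j/y_j^2\le3/2$. Eqns. (4) and (5) then give $EW_j^2\le C_1$ and $EU_j\le C_1$. These three moment bounds also hold when $\theta_j=0$.

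By the Chebyshev and Markov inequalities, with probability at least $1-\beta/2$,

$$\sum_{j\in A}(1-W_j)\ge c_1\mathcal E_A-C_2\sqrt{|A|}\qquad\text{and}\qquad\sum_{j\in A}U_j\le C_2|A| .$$

Note that $\min\{\gamma_h,1\}\ge1-\bar w_i(S_h)$. Also, $\delta^{-1/T}\log(1/\delta)\le C_3\alpha^{-2\eta}$, because $1/T\le\eta$. Summing Eqn. (1) over the strata gives

$$\sum_h|S_h|\min\{\gamma_h,1\}\ge c_1\mathcal E_A-C_4\alpha^{-\eta}\sqrt{|A|}\ge c_1\mathcal E_A/2 .$$

Finally, $\gamma/(\Lambda+\gamma)\ge\min\{\gamma,1\}/(\Lambda+1)$, and

$$\Lambda+1\le C_5\log(2|A|/\alpha)\le C_6\alpha^{-\eta}\sqrt{|A|}.$$

For large $C$, the term $2T^2+2$ in Eqn. (3) is therefore absorbed, and the theorem follows. $\square$

## A.4 Proof of Lemma 4

Write $\langle g\rangle=N^{-1}\sum_jg(\theta_j)$, and let $\Psi(t)=f(t)/\phi(t)=\langle e^{t\theta-\theta^2/2}\rangle$. Then

$$I/N=\mathrm{KL}(f\|\phi)+\log(1/\pi_0).\tag{6}$$

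Since $\langle\theta\rangle=0$, Jensen's inequality gives $\Psi\ge e^{-v/2}$. Also $\Psi(0)\le1-e^{-b^2/2}v/2$. Hence $e^{-b^2/2}v/2\le\log(1/\pi_0)\le v/2$. Furthermore,

$$0\le\mathrm{KL}(f\|\phi)\le\chi^2(f\|\phi)=\frac1{N^2}\sum_{j,k}\big(e^{\theta_j\theta_k}-1-\theta_j\theta_k\big)\le e^{b^2}v^2/2 .$$

This proves the bounds on $I$.

For $|t|\ge3B$, the numbers $x_j=t\theta_j-\theta_j^2/2$ satisfy $\min\{x_j^2,|x_j|\}\ge2\theta_j^2$. The inequality $e^x\ge1+x+\min\{x^2,|x|\}/3$ gives $\Psi(t)\ge1-v/2+2v/3>\Psi(0)$. So the infimum is attained in $[-3B,3B]$. $\square$

## A.5 Proof of Theorem 5

From now on, $c$ and $C$ denote positive constants that depend only on $B$. We need a normal approximation whose error vanishes with the signal.

**Lemma 8.** *Let $z$ be the score of independent counts $a\sim\mathrm{Poi}(m(1+r))$ and $b\sim\mathrm{Poi}(m(1-r))$, where $r=x/\sqrt{2m}$. For every interval $D$, as $m\to\infty$,*

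$$\Pr[z\in D]=\Phi(D-x)+o(|x|),$$

*uniformly for $x$ in bounded sets.*

*Proof.* The probability equals $g_m(x)=E_0[\mathbb I(z\in D)(1+r)^a(1-r)^b]$, where $E_0$ refers to $r=0$. This is an entire function of $x$. The Cauchy–Schwarz inequality gives $|g_m(x)|\le e^{|x|^2/2}$ for complex $x$.

For real $x$, the central limit theorem gives $g_m(x)\to\Phi(D-x)$. By Vitali's theorem, the derivatives converge uniformly on bounded sets. The score is exactly standard normal at $x=0$, so $g_m(0)=\Phi(D)$. Integrating the derivatives proves the claim. $\square$

Since $\langle\theta\rangle=0$, Taylor's theorem gives

$$|\langle g\rangle|\le\frac v2\sup_{[-B,B]}|g''|\qquad\text{whenever }g(0)=0.\tag{7}$$

**Step 1: the estimated exponents.** Fix $T\ge3B+1$, and put $\kappa=\sqrt{1-2/T}$. Eventually round $T$ is included, and every $i$ with $1\le|i|\le2T^2$ is admissible. In this step, implied constants may depend on $T$. Define

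$$f_h=\langle\Phi(D_h-\kappa\theta)\rangle,\qquad d_{h,i}=\langle\Phi(D_h-\kappa\theta)(1-e^{-i\theta/T})\rangle .$$

The numbers $f_h$ are bounded away from zero, and $d_{h,i}=O(v)$ by Eqn. (7).

By asymptotic balance, Lemma 8 applies to cell $j$ with $x=\kappa\theta_j(1+o(1))$, uniformly in $j$. Hence $|S_h|=N(f_h+o_P(1))$. Likewise, $\sum_{j\in S_h}(1-e^{-i\theta_j/T})$ has mean $Nd_{h,i}+o(Nv)$ and variance $O(Nv)$.

By Eqns. (4) and (5), $|S_h|\bar w_i(S_h)$ differs from $\sum_{j\in S_h}e^{-i\theta_j/T}$ by $O_P(\sqrt N)=o_P(Nv)$. Therefore

$$\bar w_i(S_h)=1-d_{h,i}/f_h+o_P(v),\qquad\text{where }1-d_{h,i}/f_h\in[e^{-2TB},e^{2TB}].$$

It follows that $\gamma_h=O_P(v)$, and so $\Lambda+\max_h\gamma_h\le(1+o_P(1))\log I$. Put $\Gamma(x,d)=-x\log(1-d/x)$. For any choice of admissible $i(h)$, we also obtain

$$\sum_h|S_h|\gamma_h\ge N\sum_{h:\,D_h\text{ bounded}}\Gamma(f_h,d_{h,i(h)})-o_P(Nv).\tag{8}$$

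**Step 2: passing to the capacity.** Choose $i(h)$ so that $|i(h)/T-(y-t_*)|\le2/T$ for all $y\in D_h$. This is possible because $|t_*|\le3B$. The reason for this choice is the identity

$$d(y):=\langle\phi(y-\theta)(1-e^{-(y-t_*)\theta})\rangle=f(y)-\pi_0\phi(y),$$

which gives $\int\Gamma(f(y),d(y))\,dy=I/N$.

For $y\in D_h$, set $\tilde f(y)=Tf_h$ and $\tilde d(y)=Td_{h,i(h)}$. By homogeneity of $\Gamma$, the sum in Eqn. (8) equals $\int_{-T}^T\Gamma(\tilde f,\tilde d)\,dy$.

The values $\tilde f(y)$ and $\tilde d(y)$ are the averages over $y'\in D_h$ of

$$\langle\phi(y'-\kappa\theta)\rangle\qquad\text{and}\qquad\langle\phi(y'-\kappa\theta)(1-e^{-\lambda\theta})\rangle,$$

where $\lambda=i(h)/T$. The triple $(y',\kappa,\lambda)$ is within $2/T$ of $(y,1,y-t_*)$ in each coordinate.

Let $E_y=e^{C(1+|y|)}$ for a large $C$. On this range, the derivatives of order at most three of the bracketed functions, with respect to $(\theta,y',\kappa,\lambda)$, are bounded by $E_y\phi(y)$. After enlarging $C$, the mean value theorem and Eqn. (7) give

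$$|\tilde f-f|\le E_y\phi/T,\qquad|\tilde d-d|\le vE_y\phi/T,\qquad|d|+|\tilde d|\le vE_y\phi .$$

The four numbers $f,\tilde f,f-d,\tilde f-\tilde d$ lie in $[\phi/E_y,E_y\phi]$. On the segment from $(f,d)$ to $(\tilde f,\tilde d)$, we thus have $|\partial_d\Gamma|\le E_y^2$ and $|\partial_x\Gamma|\le2vE_y^2$. Consequently,

$$|\Gamma(\tilde f,\tilde d)-\Gamma(f,d)|\le3vE_y^3\phi/T,\qquad|\Gamma(f,d)|\le vE_y^3\phi .$$

Integrate the first bound over $[-T,T]$ and the second over its complement. The sum in Eqn. (8) is then at least $I/N-Cv/T$, with $C$ independent of $T$.

Eqn. (3) and Lemma 4 now give $K\ge K_T\ge(1-C/T-o_P(1))I/\log I$. Since $T$ is arbitrary, the theorem follows. $\square$

## A.6 Proof of Theorem 6

**A Poisson model.** Put $m=(1+\sqrt\rho)n/N$, so that $2m\rho^2\to1$. For $|x|\le B+1$, let $P_x$ be the law of independent counts $a\sim\mathrm{Poi}(m(1+\rho x))$ and $b\sim\mathrm{Poi}(m(1-\rho x))$.

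Given $x\in[-B-1,B+1]^N$, draw the counts of cell $j$ from $P_{x_j}$, independently across cells. Order the resulting observations at random, and give the first $n$ of each sample to the exploration. Report nothing if there are too few. That event has probability $o(1)$ uniformly in $x$, because $\rho\to0$ and $\sqrt\rho\ge n^{-1/4}$.

The exploration receives i.i.d. samples from $p^x\propto1+\rho x$ and $q^x\propto1-\rho x$. With $\bar x$ the mean of the $x_j$,

$$p^x_j-q^x_j=\frac{2\rho\,(x_j-\bar x)}{N(1-\rho^2\bar x^2)}.\tag{9}$$

Hence, for every $x$, a valid exploration reports some $(R,\sigma)$ with $\sigma(x(R)-|R|\bar x)\le0$ with probability at most $\alpha$. By balance, the permutations of $\theta$ correspond to the relabellings of $(p,q)$. It suffices to work in this model.

The likelihood ratio of $P_x$ to $P_0$ is $L_x=(1+\rho x)^a(1-\rho x)^b$. Put

$$Z=1+\rho|a-b|+\rho^2(a+b).$$

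The first two derivatives of $\log L_x$ in $x$ are bounded by $CZ$. So $L_x$, $1/L_x$ and the first two derivatives of $L_x$ are bounded by $H=e^{CZ}$. We enlarge the constant in $H$ finitely many times below.

The Poisson generating function shows that each fixed exponential moment of $Z$ stays bounded under $P_0$. The same then holds under every $P_x$, uniformly in $x$. If a law $G'$ on $[-B-1,B+1]$ has mean zero and second moment $v'$, Taylor's theorem gives

$$\Big|\int L_x\,dG'-1\Big|+\Big|\log\int L_x\,dG'\Big|+\Big|\int\log L_x\,dG'\Big|\le v'H.\tag{10}$$

The next lemma compares a permutation mixture with an i.i.d. mixture. Han and Niles-Weed [20] prove sharper bounds of this kind, but an elementary one is enough here.

**Lemma 9.** *Let $x_1,\dots,x_k\in[-B,B]$ have empirical variance $s^2$, and put $\bar P=k^{-1}\sum_jP_{x_j}$. Let $\mathcal M$ be the average of $\bigotimes_jP_{x_{\pi(j)}}$ over all permutations $\pi$. Then $\mathrm{KL}(\mathcal M\|\bar P^{\otimes k})\le Cs^2(1+\log k)$.*

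*Proof.* The functions $g_j=dP_{x_j}/d\bar P-1$ sum to zero. The bounds on $L_x$ give $k^{-1}\sum_j\|g_j\|^2\le Cs^2$ in $L^2(\bar P)$.

Suppose that $r$ observations remain. Given the set of unused indices, the next observation has the average law over that set. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ bound its contribution by $E\|r^{-1}\sum_{j\in\mathcal J}g_j\|^2$, where $\mathcal J$ is a uniformly random set of $r$ indices. The cross terms have nonpositive mean, so this is at most $Cs^2/r$. Sum over $r$. $\square$

**Proof of (i).** Lemma 4 gives $Nv^2\to0$, and hence $v\log N\to0$. By Lemma 9, the permutation mixture is within $o(1)$ of $\bar P^{\otimes N}$ in total variation. Eqn. (10) gives $\chi^2(\bar P\|P_0)\le Cv^2$, so $\bar P^{\otimes N}$ is within $o(1)$ of $P_0^{\otimes N}$. Under the last law, every discovery is false. $\square$

**Proof of (ii).** We may take $\varepsilon<1$. Now $v\gg N^{-1/2}$ and $\log I\asymp\log N$.

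**Step 1: a prior.** Let $G$ be the empirical law of $\theta$, and put $\tau=N^{-1/3}$, so that $\tau^2=o(v)$. Under the prior $\Pi$, let

$$x_j=\omega_j+\tau\xi_j,$$

where the $\omega_j\sim G$ and the uniform signs $\xi_j$ are all independent.

Cut $[-B,B]$ into $\ell=O(\log^2N)$ intervals of length at most $\log^{-2}N$. Let $\Omega$ be the event that each interval contains as many $\omega_j$ as $\theta_j$. A multinomial vector with $N$ trials, $\ell$ classes and integer means equals its mean with probability at least $(N+1)^{-\ell}$ [21, Theorem 11.1.4]. Hence

$$\Pi(\Omega)\ge e^{-C\log^3N}.\tag{11}$$

Given $\Omega$, the law of the data is within $o(1)$ of the permutation mixture in total variation. To see this, first remove the terms $\tau\xi_j$. Since $|(L_{\omega+\tau}+L_{\omega-\tau})/2-L_\omega|\le\tau^2H$, this costs a divergence of at most $CN\tau^4\to0$. Next, condition on the interval to which each cell belongs. This assignment has the same law in both models. Lemma 9, applied in each interval, bounds the remaining divergence by $C\ell\log^{-4}N\cdot\log N\to0$.

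It therefore suffices to bound the probability of $K\ge(1+\varepsilon)I/\log I$ under $\Pi(\cdot\mid\Omega)$. All posteriors below refer to the unconditioned prior $\Pi$, under which the cells are independent given the data.

**Step 2: a cost for each cell.** Let $\Pi_*$ be the law of $(\omega,\xi)$ with density $e^{t_*\omega-\omega^2/2}/\pi_0$ relative to the prior. We use the same symbol for its products, and write $E_*$ for expectation. The density lies between two positive constants, and $\Psi'(t_*)=0$. Thus $E_*\omega=E_*x=0$ and $E_*x^2\asymp v$.

Let $\Pi_j$ be the posterior of cell $j$, and let $M_j$ be the prior average of $L_x(a_j,b_j)$. Define its *cost* by

$$J_j=\mathrm{KL}(\Pi_*\|\Pi_j)=\log(1/\pi_0)-\tfrac12E_*\omega^2+\log M_j-E_*\log L_x(a_j,b_j).$$

Eqn. (10) gives $0\le J_j\le vH_j$. We claim that, under $\Pi$,

$$N\,E[J_j]=(1+o(1))I.\tag{12}$$

The prior has mean zero, so $Ea_j=Eb_j=m$. The expectation of $E_*\log L_x(a_j,b_j)$ is therefore

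$$mE_*\log(1-\rho^2x^2)=-\tfrac12E_*\omega^2+o(v).$$

By Eqn. (6), it remains to show that $E\log M_j=\mathrm{KL}(f\|\phi)+o(v)$. Note that $E\log M_j=E_{P_0}[M_j\log M_j]$. We argue along subsequences.

If $v\to0$, both divergences are $O(v^2)$, by Eqn. (10) and Appendix A.4.

Otherwise, we may assume that $v$ is bounded away from zero and that $G$ converges weakly. Under $P_0$, the variable $\rho(a-b)$ converges in law to a standard normal. Also $\log L_x=x\rho(a-b)-x^2/2+o_P(1)$, uniformly in $x$. Hence $M_j-\Psi(\rho(a_j-b_j))\to0$ in probability, and $\Psi$ converges locally uniformly. The envelope $H$ gives uniform integrability, so the two divergences have the same limit. This proves Eqn. (12).

**Step 3: many regions are cheap.** Given $\Omega$, a sum $\sum_jg(x_j,a_j,b_j)$ is distributed as a sum of independent terms, with the prescribed number drawn from each interval. Its mean is $NE[g]$ and its variance is at most $NE[g^2]$, with expectations under $\Pi$. So, with conditional probability tending to one, $|\bar x|\le v/\log N$ and

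$$\sum_jJ_j\le(1+\varepsilon/2)I,\qquad\sum_jH_j^2\le CN,\qquad\max_jZ_j\le\epsilon_N\log N.\tag{13}$$

Here $\epsilon_N\to0$ is a deterministic sequence. The last bound follows from a union bound and the exponential moments of $Z$. The others follow from Chebyshev's inequality.

Put $\varepsilon'=\varepsilon/7$. Call a region $R$ *cheap* if

$$J(R)\le(1-\varepsilon')\log I\qquad\text{and}\qquad v\sum_{j\in R}H_j^2\le C_\varepsilon\log I .$$

Under Eqn. (13), at most $(1+3\varepsilon/4)I/\log I$ disjoint regions violate the first condition. For a large constant $C_\varepsilon$, at most $(\varepsilon/8)I/\log I$ violate the second. If $K\ge(1+\varepsilon)I/\log I$, then at least $(\varepsilon/8)I/\log I$ reported regions are cheap.

**Step 4: the posterior error of a cheap region.** Fix data that satisfy Eqn. (13), a cheap region $R$ and a sign $\sigma$. Put

$$V=v|R|\le C_\varepsilon\log I,\qquad S=\sigma x(R),\qquad\mathcal F_R=\{S\le-V/\log N\}.$$

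Under $\Pi_*$, the sum $S$ has bounded independent centered terms. Hence $E_*S^2\asymp V$ and $E_*S^4\le C(V+V^2)$. Hölder's inequality gives

$$E_*|S|\ge\frac{(E_*S^2)^{3/2}}{(E_*S^4)^{1/2}}\ge\frac{cV}{\sqrt{1+V}} .$$

Conditioning on the signs $\xi_j$ and applying Jensen's inequality also gives $E_*|S|\ge c\tau\sqrt{|R|}$.

The negative part of $S$ has mean $E_*|S|/2$. This exceeds $2V/\log N$ for large $N$, because $V=O(\log N)$. The Paley–Zygmund inequality yields

$$\Pi_*(\mathcal F_R)\ge c\max\{V/(1+V),\ \tau^2/v\}.\tag{14}$$

Write $\sum_{j\in R}\log(d\Pi_j/d\Pi_*)=-J(R)+Q$, where $E_*Q=0$. Up to a constant, the $j$-th term equals $\log L_{x_j}-t_*\omega_j+\omega_j^2/2$. Since $|\log L_x|\le CZ|x|$, we have $E_*Q^2\le Cv\sum_{j\in R}Z_j^2$. Jensen's inequality on $\mathcal F_R$, followed by the Cauchy–Schwarz inequality, gives

$$\Pi(\mathcal F_R\mid\text{data})\ge\Pi_*(\mathcal F_R)\exp\Big(-J(R)-\sqrt{E_*Q^2/\Pi_*(\mathcal F_R)}\Big).\tag{15}$$

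We distinguish two cases.

- If $V\ge1$, then $\Pi_*(\mathcal F_R)\ge c$ and $E_*Q^2=O(\log I)$. The right side of Eqn. (15) is at least $I^{-1+\varepsilon'-o(1)}$.

- If $V<1$, then Eqn. (14) and $V\ge v$ give $\Pi_*(\mathcal F_R)\ge c\max\{V,\tau\}$. The square root in Eqn. (15) is at most $C\max_jZ_j=o(\log N)$. Also, $J(R)\le v\sum_{j\in R}H_j\le\sqrt{VC_\varepsilon\log I}$. The right side is thus at least $N^{-1/3-o(1)}\ge I^{-2/3-o(1)}$.

In both cases, $\Pi(\mathcal F_R\mid\text{data})\ge I^{-1+\varepsilon'-o(1)}$, uniformly over such data, regions and signs.

**Step 5: conclusion.** The reported regions are disjoint. So their events $\mathcal F_R$ are independent given the data and the randomization of the exploration.

Suppose that Eqn. (13) holds and $K\ge(1+\varepsilon)I/\log I$. By Steps 3 and 4, the posterior probability that none of these events occurs is at most

$$\exp\big(-I^{\varepsilon'-o(1)}\big)\le\exp\big(-N^{\varepsilon'/3}\big).$$

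This is $o(\Pi(\Omega))$ by Eqn. (11). The joint event that Eqn. (13) holds, $K$ is this large and no $\mathcal F_R$ occurs therefore has probability $o(1)$ even given $\Omega$.

If $\mathcal F_R$ occurs and $|\bar x|\le v/\log N$, then the discovery $(R,\sigma)$ is false by Eqn. (9). A false discovery has probability at most $\alpha$ for every $x$, and hence also given $\Omega$. This proves (ii). $\square$

## A.7 Proof of Theorem 7

Give the training stage and the test stage one copy each of the Poisson model of Appendix A.6, independent given $x$. Each stage uses as many observations as it needs, and nothing is reported if there are too few. Lemma 9 holds for such pairs with the same proof. Since $v\log N\to0$, we may replace the random permutation of $\theta$ by i.i.d. variables $x_j\sim G$.

**The predictive law.** Condition on the training stage, and let $H_j$ be the envelope of its counts in cell $j$. The posterior mean of $x_j$ is $\int x(L_x-1)\,dG\big/\int L_x\,dG$. Its absolute value and the posterior second moment are both at most $vH_j$.

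The test counts are independent across cells, with predictive laws $\hat P_j$. Taylor's theorem gives

$$\chi^2(P_0\|\hat P_j)\le\chi_j:=Cv^2H_j^2 .$$

For a suitable constant $C$, put $k_0=CNv^2$. Then $k_0\to\infty$ and $k_0\asymp I^2/N$. With probability tending to one, $\sum_j\chi_j\le k_0$ and $\sum_jH_j\le CN$. We restrict to this event.

Call a member $R$ of the learned partition *small* if $\chi(R)\le1$. At most $k_0$ members are not small. For small $R$, let

$$\mathcal L_R=\prod_{j\in R}dP_0/d\hat P_j .$$

Under the predictive law, these ratios are independent. Each has mean one and variance at most $e^{\chi(R)}-1\le2\chi(R)$. Hence $\Pr[\mathcal L_R<1/2]\le8\chi(R)$. With probability tending to one, at most $9k_0$ small members have $\mathcal L_R<1/2$.

**Planting null regions.** Mark each small member independently with probability $\zeta=k_0^{-2/3}$, and let $O$ be the union of the marked members. Generate the test counts with $x_j$ replaced by zero on $O$.

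The planted law has density $\prod_R(1-\zeta+\zeta\mathcal L_R)$ relative to the predictive law. Their $\chi^2$ divergence is at most $e^{2\zeta^2k_0}-1\to0$. It thus suffices to work under the planted law.

Suppose that $K\ge11k_0$. Outside an event of probability $o(1)$, at least $k_0$ selected members are small and have $\mathcal L_R\ge1/2$. Given the test counts, they are marked independently, each with probability

$$\frac{\zeta\mathcal L_R}{1-\zeta+\zeta\mathcal L_R}\ge\frac\zeta2 .$$

Since $\zeta k_0\to\infty$, we obtain

$$\Pr[K\ge11k_0]\le\Pr[\text{a marked member is selected}]+o(1).\tag{16}$$

**Normalization.** It remains to make the marked members exactly null. Let $\mu$ be the mean of the $x_j$ outside $O$, with $\mu=0$ if $O=[N]$.

We have $|O|=O_P(\zeta N)$ and $\sum_jx_j=O_P(\sqrt{Nv})$. Given the training stage and $O$, the sum $x(O)$ has variance at most $CNv$. Its mean is at most $v\sum_{j\in O}H_j=O_P(\zeta Nv)$ in absolute value. Therefore

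$$\mu=O_P\big(\sqrt{v/N}+\zeta v\big),\qquad|O|\mu^2=O_P(\zeta v+\zeta^3Nv^2)=o_P(1).$$

Given the training stage, $O$ and $x$, replacing zero by $\mu$ on $O$ changes the law of the test counts by a $\chi^2$ divergence of $\exp(2m\rho^2|O|\mu^2)-1=o_P(1)$. So it changes the right side of Eqn. (16) by $o(1)$.

After this replacement, the mean of the whole vector is $\mu$. By Eqn. (9), the two test distributions agree on every cell of $O$. Conditional error control then bounds the probability of selecting a marked member by $\alpha$. Hence $\Pr[K\ge11k_0]\le\alpha+o(1)$, which proves the theorem. $\square$
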